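# How Many Samples Does a Compressed Representation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hafez-Kolahi, Kasaei and Soleymani-Baghshah showed that if a discrete input has entropy at most $h$ nats, then every binary classification algorithm achieves $\epsilon$-$\delta$ generalization with $(e^{6h/\epsilon}+\log\frac1\delta)/\epsilon^2$ samples. This paper improves their theorem in two ways. First, the sample complexity is determined up to a factor $1+o(1)$ as $\epsilon\to0$, uniformly in $h$ and $\delta$. Second, the entropy constraint is weakened to the constraints used in the Information Bottleneck (IB), namely $I(X;T)\le h$ or only $I(X;T\mid Y)\le h$. Here $T$ is the output of any fixed stochastic encoder, and the spaces may be continuous. For fixed $h$ and $\delta$, the three sample complexities are asymptotic to
$$\frac{\epsilon}{e^2h}\,e^{h/\epsilon},\qquad \frac1h\,e^{h/\epsilon},\qquad \frac2h\,e^{h/\epsilon}.$$
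The last two upper bounds come from an explicit inequality that holds at every sample size and has no distribution-dependent constants. The analysis also shows that the cost of information and the cost of confidence do not simply add, even up to constant factors.

**Keywords:** Compressed Representation; Sample Complexity; Information Bottleneck.

## 1. Introduction

Generalization requires some assumption of simplicity. Classical theory places this assumption on the hypothesis class. The IB (Tishby et al., 1999) suggests placing it on the representation: the input $X$ is encoded as a feature $T$ that carries little information, and the label $Y$ is decoded from $T$. The first generalization bounds for the IB (Shamir et al., 2010; Vera et al., 2018) involve alphabet sizes and the smallest input probability. They therefore do not say what the information constraint achieves by itself.

Hafez-Kolahi et al. (2019) addressed this question for the entropy. With $H(X)$ in bits, their main theorem gives the sample complexity bound $(2^{6H(X)/\epsilon}+\log\frac1\delta)/\epsilon^2$. They also give heavy-tailed distributions that need $2^{(H(X)-1)/\epsilon}$ samples, and show that no such bound survives when the encoder is learned without restriction. Later, Kawaguchi et al. (2023) obtained bounds in terms of the smaller quantity $I(X;T\mid Y)$. Those bounds contain further problem-dependent factors (see Section 6.2).

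The sharpest related result we know comes from distribution estimation. Han et al. (2015, Theorem 3) showed that, under entropy at most $h$, the worst expected total variation error of the empirical distribution is $(1+o(1))h/\ln N$. Their truncation argument adapts to labelled data, so replacing the 6 in the exponent by $1+o(1)$ should be credited to them. However, the logarithmic rate hides large factors in $N$. For fixed $h$, their upper bound reaches error $\epsilon$ at $N$ of order $\epsilon^{-4}e^{h/\epsilon}$, which exceeds the answer found here by a factor of order $\epsilon^{-5}$. Berend et al. (2017) studied the expected missing mass under the same constraint.

Sample sizes exponential in a relative entropy also arise in importance sampling, rejection sampling and partition function estimation (Chatterjee and Diaconis, 2018; Block and Polyanskiy, 2023; Block and Shetty, 2026).

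In this paper, truncation is replaced by a duality argument that is precise enough to give the leading constant. Section 2 summarizes the contributions and Section 3 gives the definitions. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 treats learned encoders, and Section 7 discusses what remains open.

## 2. Summary of Contributions

1. **A bound that needs only mutual information.** For every fixed encoder with $I(X;T)\le h$ and every $N$, with probability at least $1-\delta$ every decoder has generalization gap below
$$\frac{h}{\ln(1+Nh)}+\frac{1+\sqrt{2\ln(1/\delta)}}{2\sqrt N}.$$
If only $I(X;T\mid Y)\le h$, the same holds with $Nh/2$ inside the logarithm (Theorem 6). The setting of Hafez-Kolahi et al. is the special case $T=X$.

2. **The exact sample complexity.** Under $H(X)\le h$, the sample complexity is $(1+o(1))n$, where
$$\frac{h}{\ln n+\ln\ln n+2}+\frac{z_\delta}{2\sqrt n}=\epsilon$$
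and $z_\delta$ is the two-sided Gaussian quantile. The error term vanishes as $\epsilon\to0$, uniformly over all $h>0$ and $\delta\le1/2$. Under both mutual information constraints, the leading constant is found for fixed $h$ and $\delta$ (Theorems 6 and 9).

3. **A cross term between information and confidence.** Under each of the three constraints, a closed formula gives the sample complexity up to universal constants for all small $\epsilon$. It has three terms, and the third can exceed the sum of the other two by an unbounded factor (Corollary 10).

## 3. Definitions

Information is measured in nats. A *problem* consists of a distribution $\rho$ of $Z=(X,Y)$ with $Y\in\{-1,1\}$, and an encoder $P(dt\mid x)$ that produces $T$ from $X$. All spaces are standard Borel. The training set $S=(Z_1,\dots,Z_N)$ is i.i.d. from $\rho$, and the encoder does not depend on it. For a measurable decoder $f$ with values in $\{-1,1\}$, let
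$$R(f)=\Pr(f(T)\ne Y),\qquad R_S(f)=\frac1N\sum_{i=1}^N P(\{t:f(t)\ne Y_i\}\mid X_i).$$
When $T=X$, these are the usual zero-one risks. Write
$$\Delta=\sup_f|R(f)-R_S(f)|,\qquad D_S\xi=\frac1N\sum_{i=1}^N\xi(Z_i)-\mathbb E\xi(Z).$$

For $h>0$ we consider three families of problems, each with an associated function $\ell$.

| Family | Constraint | $\ell(x)$ |
|---|---|---|
| $\mathcal M_H$ | $X$ discrete, $T=X$, $H(X)\le h$ | $\ln x+\ln\ln x+2$ |
| $\mathcal M_I$ | $I(X;T)\le h$ | $\ln(1+xh)$ |
| $\mathcal M_C$ | $I(X;T\mid Y)\le h$ | $\ln(1+xh/2)$ |

Since $I(X;T)=I(X;T\mid Y)+I(Y;T)$, we have $\mathcal M_H\subset\mathcal M_I\subset\mathcal M_C$, and $I(X;T)$ is finite in all three. Hence $P(dt\mid x)=w(x,t)P_T(dt)$ for almost every $x$, with $w$ jointly measurable. Using $\mathbb 1(f\ne y)=(1-yf)/2$, we get
$$R(f)-R_S(f)=\frac12\int f(t)\,D_S[Yw(X,t)]\,P_T(dt).$$
Choosing the best sign at each $t$ gives
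$$\Delta=\frac12\int\big|D_S[Yw(X,t)]\big|\,P_T(dt).\tag{1}$$

The *sample complexity* $c(h,\epsilon,\delta)$ of a family is the least $N_0$ such that $\Pr(\Delta\ge\epsilon)\le\delta$ for all $N\ge N_0$ and all problems in the family. The supremum defining $\Delta$ is attained, so this is the same as requiring $\epsilon$-$\delta$ generalization of every learning algorithm.

Let $z=z_\delta$ satisfy $\Pr(|G|\ge z)=\delta$ for a standard normal $G$, and put
$$\mu(x)=\frac h{\ell(x)},\qquad F(x)=\mu(x)+\frac{z}{2\sqrt x}.$$
On the interval where $\ell>0$, the function $F$ decreases from $\infty$ to $0$. Let $n=n(h,\epsilon,\delta)$ be the solution of $F(n)=\epsilon$ on that interval. Subscripts $H,I,C$ indicate the family, and $\asymp$ denotes equality up to universal constant factors.

## 4. Sample Complexity Bound

By Eq. (1), the task is to bound mean absolute deviations of sample means. The plan is to write each deviation as a correlation with a function $b$ of a single example. The useful feature of $b$ is that its range and its variance cannot both be large. Trading one against the other gives the correct constants.

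The function $b$ is the projection, in the sense of Hájek (1968), of the indicator that the deviation is positive.

**Lemma 1 (Projection).** *For every integrable $\xi(Z)$ there are a function $b(Z)$ and a number $r\in[\frac12,1]$ such that*
$$\tfrac12\mathbb E|D_S\xi|=\mathbb E[\xi b],\qquad |b|\le r,\qquad \mathbb Eb^2\le\frac{r(1-r)}N.$$

*Proof.* Let $E=\{D_S\xi>0\}$, $\pi=\Pr(E)$ and $r=\max(\pi,1-\pi)$. Define $b(Z_1)=\Pr(E\mid Z_1)-\pi$, so that $|b|\le r$ and $\mathbb Eb=0$. Since $D_S\xi$ is centered and $E$ is symmetric in the examples,
$$\tfrac12\mathbb E|D_S\xi|=\mathbb E[(\mathbb 1_E-\pi)D_S\xi]=\mathbb E[(\mathbb 1_E-\pi)\xi(Z_1)]=\mathbb E[\xi b].$$
Finally,
$$0\le\mathbb E\Big(\mathbb 1_E-\pi-\sum_ib(Z_i)\Big)^2=\pi(1-\pi)-N\mathbb Eb^2.\qquad\square$$

The next lemma converts this into a bound by information. Define
$$\varphi(w)=w\ln w-w+1,\qquad \Phi(x)=\frac{x}{\ln(1+x)}=\int_0^1(1+x)^s\,ds,$$
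with $\Phi(0)=1$. The integral shows that $\Phi$ is increasing and concave on $[0,\infty)$.

**Lemma 2.** *Let $W\ge0$ and $q\in[0,q^*]$ be functions of $Z$, where $q^*>0$ is a constant, and suppose $J=\mathbb E[q\varphi(W)]<\infty$. Then*
$$\tfrac12\mathbb E\big|D_S[Yq(W-1)]\big|\le\frac{q^*}N\,\Phi\Big(\frac{NJ}{q^*}\Big).$$

*Proof.* Let $\xi=Yq(W-1)$. If $J=0$, then $\xi=0$ almost surely. Otherwise, take $b$ and $r$ from Lemma 1 and put
$$u=\ln(1+NJ/q^*),\qquad v=uYb/r,\qquad \psi(s)=e^s-1-s.$$
The Fenchel–Young inequality gives $(W-1)v\le\varphi(W)+\psi(v)$. Since $|v|\le u$, the power series of $\psi$ gives $\psi(v)\le(v/u)^2\psi(u)$, as in the proof of Bennett's inequality. Also $\psi(u)\le NJ/q^*$. Multiplying by $q$ and taking expectations,
$$\frac ur\,\mathbb E[\xi b]\le J+q^*\psi(u)\frac{\mathbb Eb^2}{r^2}\le J+\frac{1-r}{r}J=\frac Jr.$$
Thus $\mathbb E[\xi b]\le J/u$, which is the claim. $\square$

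An entropy constraint gives a stronger conclusion.

**Lemma 3.** *Consider a problem in $\mathcal M_H$ with a most probable input $x_0$. Write $\ell=\ell_H(N)$ and $\mu=h/\ell$. If $N\ge200$ and $\mu\le1/5$, then*
$$\sum_{x\ne x_0}\tfrac12\mathbb E\big|D_S[Y\mathbb 1(X=x)]\big|\le\mu+\frac{2\mu^2}\ell.$$

*Proof.* Fix $x$, and let $p=\rho(x)>0$ and $\lambda=Np$. By Lemma 1 and Cauchy–Schwarz, the term for $x$ is at most
$$p\min\Big\{r,\sqrt{r(1-r)/\lambda}\Big\}\le p\,g(\lambda),\qquad 
g(\lambda)=\begin{cases}1/(1+\lambda),&\lambda\le1,\\ 1/(2\sqrt\lambda),&\lambda\ge1.\end{cases}$$
For $\lambda\le1$, this holds because $r\ge1/(1+\lambda)\ge1/2$ implies $r(1-r)\le\lambda/(1+\lambda)^2$.

Put $\Lambda=\ell-1$. We claim that for $0\le\beta\le\ln\frac43$ and $0<\lambda\le N/2$,
$$\ln(N/\lambda)-\beta\ge(\Lambda-\beta)\,g(\lambda).\tag{2}$$

For $\lambda\le1$, set $y=\lambda\ln N$. After multiplication by $1+\lambda$, the claim reads
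$$(y-1-\ln y)+\lambda\big(\ln\tfrac1\lambda-\beta\big)\ge0.$$
If $\lambda\le3/4$, both terms are nonnegative. Otherwise $y\ge3$, so the first term is at least $2-\ln3>\beta$, while the second is at least $-\beta$.

For $1\le\lambda\le N/2$, the claim reads $2\sqrt\lambda\,(\ln(N/\lambda)-\beta)\ge\Lambda-\beta$. The left side is concave in $\sqrt\lambda$, so it suffices to check the endpoints. The endpoint $\lambda=1$ was just treated. At $\lambda=N/2$, the left side is at least $\sqrt{2N}\ln\frac32$. This exceeds $\Lambda$ at $N=200$, where the two values lie on opposite sides of 8, and it grows faster afterwards. This proves (2).

Now let
$$a=\mu+2\mu^2/\ell,\qquad \beta=\ln\frac1{1-a},\qquad \sigma=\sum_{x\ne x_0}\rho(x)g(N\rho(x)).$$
Since $\ell\ge8$, we have $a\le1.05\mu<1/4$ and $a(\ell-a)=h+2\mu^2-a^2\ge h$.

Suppose $\sigma>a$. Then $\rho(x_0)\le1-\sigma<1-a$, so $\ln(1/\rho(x_0))>\beta$. Every other input has probability at most $1/2$, so (2) applies to it. Averaging over $x$ and using $\beta\ge a$,
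$$H(X)\ge\beta+(\Lambda-\beta)\sigma>a\Lambda+(1-a)\beta\ge a(\ell-a)\ge h.$$
This is a contradiction, so $\sigma\le a$. $\square$

The gap can now be split into one scalar average and a remainder of small variance.

**Lemma 4 (Two-Part Error Decomposition).** *For every problem in any of the three families, there are a function $\xi_0(Z)$ with $|\xi_0|\le1$ and a statistic $\Gamma(S)$ such that*
$$\Delta\le\tfrac12|D_S\xi_0|+\Gamma,\qquad \operatorname{Var}\Gamma\le\frac h{2N}.$$
*For $\mathcal M_I$ and $\mathcal M_C$, $\mathbb E\Gamma\le\mu(N)$. For $\mathcal M_H$, $\mathbb E\Gamma\le\mu+2\mu^2/\ell$ under the conditions of Lemma 3.*

*Proof.* In each case $\Gamma=\frac12\|D_SU\|_1$ for a suitable $U(Z)$ with values in an $L^1$ space.

For $\mathcal M_H$, take $\xi_0=Y\mathbb 1(X=x_0)$ and $U=(Y\mathbb 1(X=x))_{x\ne x_0}$ with counting measure. The decomposition is Eq. (1), and Lemma 3 bounds $\mathbb E\Gamma$. Moreover,
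$$\mathbb E\|U\|_1^2=1-\rho(x_0)\le\ln(1/\rho(x_0))\le h.$$

For $\mathcal M_I$, set $q_1=q_{-1}=1$. For $\mathcal M_C$, let $q_y$ be the density of $P_{T\mid Y=y}$ with respect to $P_T$, with $q_y=1$ if $\Pr(Y=y)=0$. Take $\xi_0=Y$ and $U=Y(w(X,\cdot)-q_Y)\in L^1(P_T)$. The decomposition follows from Eq. (1) and the identity
$$D_S[Yq_Y(t)]=\tfrac12\big(q_1(t)+q_{-1}(t)\big)D_SY.$$

For each $t$, apply Lemma 2 with $q=q_Y(t)$, $q^*(t)=\max_yq_y(t)\ge1$ and $W=w(X,t)/q_Y(t)$. Where $q_Y(t)=0$, we have $w(X,t)=0$ almost surely, and we set $W=1$. The resulting values $J_t$ satisfy
$$\int J_t\,P_T(dt)=\mathbb E\,\mathrm{KL}\big(P(\cdot\mid X)\,\|\,q_YP_T\big)\le h,$$
because the middle expression is $I(X;T)$ or $I(X;T\mid Y)$, respectively. Let $\kappa=\int q^*dP_T$. Jensen's inequality for the probability measure $q^*P_T/\kappa$ gives
$$\mathbb E\Gamma\le\frac\kappa N\Phi\Big(\frac{Nh}\kappa\Big)=\frac h{\ln(1+Nh/\kappa)}.$$
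Here $\kappa=1$ for $\mathcal M_I$ and $\kappa\le2$ for $\mathcal M_C$, so $\mathbb E\Gamma\le\mu(N)$. Pinsker's inequality gives $\mathbb E\|U\|_1^2\le2h$.

Finally, let $\Gamma_i$ be obtained from $\Gamma$ by replacing $U(Z_i)$ with zero. It does not depend on $Z_i$, and $|\Gamma-\Gamma_i|\le\|U(Z_i)\|_1/(2N)$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) yields
$$\operatorname{Var}\Gamma\le\sum_i\mathbb E(\Gamma-\Gamma_i)^2\le\frac{h}{2N}.\qquad\square$$

Because $F$ can vary very slowly, a relative error $o(1)$ in the gap is not enough to determine $N$. The gap must be located to within $o(\omega(N))$, where
$$\omega(x)=\frac{\mu(x)}{1+\ell(x)}+\frac z{\sqrt x}.$$

**Lemma 5.** *Let $\delta\le1/2$, $0<\eta\le1/4$, $\gamma=\eta/16$ and $n\ge6$. For each family:*

1. *If $N\ge(1+\eta)n$, then $F(N)+\gamma\omega(N)\le\epsilon$.*
2. *If $n/2\le N\le(1-\eta)n$, then $F(N)-\gamma\omega(N)\ge\epsilon$ and $F(N)\le2\epsilon$.*
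3. *Along any sequence of triples $(N,h,\delta)$ with $N\ge3$ and $F(N)\to0$, we have $N\to\infty$ and $\sqrt{h/N}=o(\omega(N))$.*

*Proof.* Let $x\ge3$. The quantity $x\ell'(x)$ equals $1+1/\ln x$ for $\mathcal M_H$ and $1-e^{-\ell(x)}$ for the other families. In both cases it is at least $\ell/(1+\ell)$. Therefore
$$-xF'(x)\ge\omega(x)/4.$$
The function $\omega$ is decreasing. Also $\ell(2x)\le2\ell(x)$, which gives $\omega(2x)\ge\omega(x)/4$ and $F(2x)\ge F(x)/2$.

In case 1, integration gives $\epsilon-F(N)\ge\frac14\ln(1+\eta)\,\omega(N)\ge\gamma\omega(N)$. In case 2, it gives $F(N)-\epsilon\ge\frac\eta4\omega(n)\ge\gamma\omega(N)$, and we also have $F(N)\le2F(2N)\le2\epsilon$.

In case 3, $z\ge z_{1/2}>0$ forces $N\to\infty$. Moreover $\ell=\ell(N)=O(\ln N)$. This is clear for $\mathcal M_H$. For the other families, $\mu\le1$ implies $\ell e^{\ell/2}\le e^\ell-1\le Nh\le N\ell$. The inequality $(a+b)^2\ge4ab$ now gives
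$$\frac{h/N}{\omega(N)^2}\le\frac{\ell(1+\ell)}{4z\sqrt N}\to0.\qquad\square$$

**Theorem 6 (Sample Complexity under an Information Constraint).**

*(a) For every problem in $\mathcal M_I$ or $\mathcal M_C$, every $N\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\Delta<\mu(N)+\frac{1+\sqrt{2\ln(1/\delta)}}{2\sqrt N}.\tag{3}$$
*For $\mathcal M_H$, under the conditions of Lemma 3, the same holds with $\mu+2\mu^2/\ell$ as the first term.*

*(b) For each of the three families, as $\epsilon\to0$ and uniformly in $h>0$ and $\delta\in(0,\frac12]$,*
$$c(h,\epsilon,\delta)\le(1+o(1))\,n(h,\epsilon,\delta).$$

*Proof.* (a) By Lemma 4, $\mathbb E\Delta\le\mathbb E\Gamma+1/(2\sqrt N)$. Changing one example changes $\Delta$ by at most $1/N$. McDiarmid's inequality gives $\Pr(\Delta\ge\mathbb E\Delta+s)\le e^{-2Ns^2}$, and (3) follows.

(b) Note that $n\ge z_{1/2}^2/(4\epsilon^2)\to\infty$. If the claim fails, there are a fixed $\eta\in(0,\frac14]$ and a sequence of parameters and problems with
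$$\epsilon\to0,\qquad N\ge(1+\eta)n,\qquad \Pr(\Delta\ge\epsilon)>\delta.$$
Evaluate $\ell,\mu,F,\omega$ at $N$. Lemma 5 gives $F+\gamma\omega\le\epsilon$. In particular $\mu\to0$, so $\mathbb E\Gamma\le\mu+o(\omega)$ in all three families. Pass to a subsequence on which $\delta\to\delta_0$.

If $\delta_0=0$, then $1+\sqrt{2\ln(1/\delta)}\sim z$. The bound in part (a) is therefore $F+o(\omega)$. This is eventually below $\epsilon$, a contradiction.

If $\delta_0>0$, Chebyshev's inequality and Lemmas 4 and 5 give $\Pr(\Gamma\ge\mu+\gamma\omega/2)\to0$. On a further subsequence, $\operatorname{Var}\xi_0\to s^2\le1$. The central limit theorem for bounded triangular arrays gives $\sqrt N D_S\xi_0\Rightarrow sG$. Hence
$$\limsup\Pr\big(\sqrt N|D_S\xi_0|\ge(1+\gamma)z\big)\le\Pr\big(|G|\ge(1+\gamma)z_{\delta_0}\big)<\delta_0.$$
Outside these two events,
$$\Delta<\mu+\frac{\gamma\omega}2+\frac{(1+\gamma)z}{2\sqrt N}\le F+\gamma\omega\le\epsilon.$$
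This is again a contradiction. $\square$

### Remark 1: Relation to Soft Covering

Taking $Y\equiv1$ in Lemma 4 gives, for any channel with $0<I=I(X;T)<\infty$,
$$\mathbb E\,\mathrm{TV}\Big(\frac1N\sum_{i=1}^NP(\cdot\mid X_i),\,P_T\Big)\le\frac{I}{\ln(1+NI)}.$$
The left side is the soft covering error, and Eq. (1) is its labelled analogue. The one-shot bounds of Cuff (2013) and Yassaee (2019) use the distribution of the information density or Rényi-type moments. The bound above uses only the mean of the information density.

### Remark 2: Averaging over the Encoder

The risk $R_S$ averages over the encoder noise, as the plug-in IB objective does. Without this averaging, mutual information alone gives no bound. For example, let $T$ be uniform on $[0,1]$ and independent of $X$, with fair labels. Then $I(X;T)=0$, but a decoder scored on one stored feature per example can memorize every label. For deterministic encoders the two ways of scoring coincide.

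## 5. Tightness of Sample Complexity Bound

A matching lower bound must realize both terms of $F$ in a single problem. The first term will come from rare features and the second from label noise. Let $\Sigma_k$ denote a sum of $k$ independent fair signs.

**Lemma 7.** *Fix $\alpha\in(0,1)$. Along any sequence with $\delta\le1/2$ and $z_\delta/\sqrt k\to0$,*
$$\liminf\ \delta^{-1}\Pr\big(|\Sigma_k|\ge(1-\alpha)z_\delta\sqrt k\big)>1.$$

*Proof.* It suffices to treat subsequences on which $\delta$ converges. If the limit is positive, the central limit theorem gives the claim. If it is zero, we use the moderate deviation principle: $\ln\Pr(\Sigma_k\ge x\sqrt k)\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt k)$ (Dembo and Zeitouni, 1998, Theorem 3.7.1). Since $\ln\delta\sim-z_\delta^2/2$, the ratio tends to infinity. $\square$

**Definition 1 (Leaky Channel).** The $s$-leaky channel on $\{1,\dots,m\}$ outputs its input with probability $s$, and otherwise outputs an independent uniform symbol.

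**Lemma 8.** *For $s\in(0,1]$ and a uniform input, the $s$-leaky channel has a uniform output and mutual information at most*
$$s\big[(1+1/v)\ln(1+v)-1+s\big],\qquad v=sm.$$

*Proof.* The output is uniform by symmetry. The mutual information equals $\frac1m\varphi(1-s+v)+(1-\frac1m)\varphi(1-s)$. Since $\varphi$ increases on $[1,\infty)$, we have $\varphi(1-s+v)\le\varphi(1+v)$. Since $\ln w\le w-1$, we have $\varphi(1-s)\le s^2$. $\square$

**Theorem 9 (Matching Lower Bounds).** *As $\epsilon\to0$:*

*(a) $c_H(h,\epsilon,\delta)\ge(1-o(1))\,n_H(h,\epsilon,\delta)$, uniformly in $h>0$ and $\delta\in(0,\frac12]$.*

*(b) $c_I(h,\epsilon,\delta/2)\ge(1-o(1))\,n_I(h,\epsilon,\delta)$, uniformly in the same range.*

*(c) $c_C(h,\epsilon,\delta)\ge(1-o(1))\,n_C(h,\epsilon,\delta)$ for fixed $h$ and $\delta$ in that range.*

*All the hard problems have finite alphabets. In (a) and (b), the large gap is attained by an empirical risk minimizer.*

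*Proof.* Fix $\eta\in(0,\frac14]$, let $\gamma=\eta/16$, and take any sequence of parameters with $\epsilon\to0$. Set $N=\lfloor(1-\eta)n\rfloor$ and evaluate $\ell,\mu,F,\omega$ at $N$. By Lemma 5, $\mu\to0$ and $z/\sqrt N\to0$. By the same lemma, the event
$$R(f)-R_S(f)\ge\mu-\frac{\gamma\omega}2+\frac{(1-\gamma)z}{2\sqrt N}\tag{4}$$
implies $\Delta\ge F-\gamma\omega\ge\epsilon$. It therefore suffices to find problems and learned decoders for which (4) eventually has probability above $\delta$, or above $\delta/2$ in part (b). It is enough to do this along a further subsequence of any given subsequence.

**(a)** We use the heavy-tailed input distribution of Han et al. (2015) and Hafez-Kolahi et al. (2019), with a tuned atom size and a noisy label at the heavy atom. Let
$$p=\frac1{N\ln N},\qquad M=\Big\lfloor\frac h{p(\ell-1)}\Big\rfloor,\qquad \tau=Mp\to0.$$
The input $0$ has probability $1-\tau$ and a fair label. Each of the inputs $1,\dots,M$ has probability $p$ and label $+1$. Since $\ln(1/p)=\ell-2$, we have $H(X)\le\tau(\ell-2)+\tau\le h$.

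Let $f$ predict the majority label at $0$, $+1$ at the other observed inputs, and $-1$ elsewhere. This is an empirical risk minimizer. Let $K$ be the number of examples at $0$, let $\Sigma_K$ be the sum of their labels, and let $V$ be the total mass of the unobserved inputs in $\{1,\dots,M\}$. Then
$$R(f)-R_S(f)=\frac{|\Sigma_K|}{2N}+\Gamma,\qquad \Gamma=V+\frac12\Big(1-\tau-\frac KN\Big).$$
Because $p\le1/N$, this $\Gamma$ equals $\frac12\sum_{x\ge1}|D_S\mathbb 1(X=x)|$, the statistic of Lemma 4. Since $\ell/\ln N\to1$,
$$\mathbb E\Gamma=\tau(1-p)^N\ge\frac h{\ell-1}\Big(1-\frac1{\ln N}\Big)-p=\mu\Big(1+\frac{1-\ell/\ln N}{\ell-1}\Big)-p=\mu-o(\omega).$$

By Chebyshev's inequality and Lemmas 4 and 5, $\Gamma\ge\mu-\gamma\omega/2$ with probability $1-o(1)$. By Markov's inequality, $K\ge(1-\gamma/2)N$ with probability at least $1-2\tau/\gamma$. Both events depend only on the inputs.

Condition on inputs satisfying both events. Apply Lemma 7 to the worst value of $K$ in this range. It shows that the event $|\Sigma_K|\ge(1-\gamma/2)z\sqrt K$ eventually has conditional probability at least $(1+\beta)\delta$, for some fixed $\beta>0$. This event implies (4), since $(1-\gamma/2)^{3/2}\ge1-\gamma$. So (4) has probability at least $(1-o(1))(1+\beta)\delta>\delta$.

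**(b)** Suppose first that $Nh$ is bounded. Then $\mu=\Phi(Nh)/N=o(\omega)$. Take constant $X$ and $T$ with a fair label. The majority rule has gap $|\Sigma_N|/(2N)$, and Lemma 7 gives (4) with probability above $\delta$.

We may thus assume $Nh\to\infty$, so that $\ell\to\infty$. Put
$$m=\lceil N\ell/2\rceil,\qquad \tau=\frac h{\ell-1+\gamma/4}\to0.\tag{5}$$
For $\ell\ge7$,
$$\tau\Big(1-\frac1\ell\Big)\ge\mu-\frac{\gamma\mu}{4(\ell-1)}\ge\mu-\frac{\gamma\omega}3.\tag{6}$$

Let $X=(Y,J)$, where $Y$ is fair and $J$ is independent and uniform on $\{1,\dots,m\}$. If $Y=1$, the encoder sends $J$ through the $2\tau$-leaky channel. If $Y=-1$, it outputs an independent uniform symbol. Here $v=2\tau m\sim Nh$, so $\ln(1+v)=\ell+o(1)$. The leaky channel is used with probability $1/2$, so Lemma 8 gives
$$I(X;T)\le\tau(\ell-1+o(1))\le h$$
eventually. Also $T$ is independent of $Y$, so every decoder has true risk $1/2$.

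Let $f(j)=1$ exactly when $(1,j)$ is a training input. Let $\theta$ be the fraction of such symbols $j$, and let $\bar Y$ be the mean label. The mean of $f(T)$ is $2\theta-1$ for a negative training example and $2\theta-1+4\tau(1-\theta)$ for a positive one. Hence
$$R(f)-R_S(f)=\tau(1-\theta)(1+\bar Y)-(\tfrac12-\theta)\bar Y.$$
If $\bar Y\le0$, then $\theta\le N/(2m)\le1/\ell$, and this gap is at least
$$\tau\Big(1-\frac1\ell\Big)+\Big(\frac12-\frac1\ell-\tau\Big)|\bar Y|.$$
By (6), inequality (4) eventually holds whenever $\bar Y\le-(1-\gamma/2)z/\sqrt N$. By symmetry and Lemma 7, this has probability above $\delta/2$. Since $R$ is constant, every empirical risk minimizer has a gap at least as large as that of $f$.

**(c)** Use the same distribution of $(X,Y)$ and the parameters (5), now with $\ell=\ell_C(N)$. Inequality (6) still holds. Let $T=(Y,T')$, where $T'$ is the output of the $\tau$-leaky channel on $J$. Now $v=\tau m\sim Nh/2$, so Lemma 8 gives $I(X;T\mid Y)\le\tau(\ell-1+o(1))\le h$ eventually.

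Let $f(y,j)=y$ if $(y,j)$ is a training input, and $f(y,j)=-y$ otherwise. Let $\hat\pi_y=(1+y\bar Y)/2$, and let $\theta_y$ be the fraction of symbols observed with label $y$. Then $\theta_y\le N\hat\pi_y/m\le(1+|\bar Y|)/\ell$, and
$$R(f)-R_S(f)=\sum_y\Big(\frac12-(1-\tau)\hat\pi_y\Big)(1-\theta_y)\ge\tau\Big(1-\frac1\ell\Big)-2|\bar Y|.$$
For fixed $h$ and $\delta$, both $N^{-1/4}$ and $z/\sqrt N$ are $o(\omega)$, because $\omega\ge h/(1+\ell)^2$. So (4) eventually holds on the event $|\bar Y|\le N^{-1/4}$, whose probability tends to one. $\square$

Theorems 6 and 9 give $c_H\sim n_H$ uniformly in $h$ and $\delta$. Since $\mu$ is decreasing, $n(h,\epsilon,\delta)\le(z_\delta/z_{2\delta})^2\,n(h,\epsilon,2\delta)$. Hence also $c_I\sim n_I$, uniformly in $h$, when $\epsilon$ and $\delta$ both tend to zero. Solving for $n$ makes the results explicit.

**Corollary 10.** *Let $\delta\in(0,\frac14]$.*

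*(a) For fixed $h>0$ and $\delta$, as $\epsilon\to0$,*
$$c_H\sim\frac{\epsilon}{e^2h}e^{h/\epsilon},\qquad c_I\sim\frac1he^{h/\epsilon},\qquad c_C\sim\frac2he^{h/\epsilon}.$$

*(b) Let $L=h/\epsilon$ and $B=\ln(1/\delta)/\epsilon^2$. Let $A=e^L/(1+L)$ for $\mathcal M_H$, and $A=e^L/(\epsilon(1+L))$ for $\mathcal M_I$ and $\mathcal M_C$. There is a universal $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, all $h>0$ and all such $\delta$,*
$$c(h,\epsilon,\delta)\asymp A+B+\frac{BL^2}{\ln^2(e+BL^2/A)}.\tag{7}$$

The calculation is in Appendix A. To see the effect of the last term, fix $h$ and choose $\delta$ so that $B=A$. At constant confidence, order $A$ samples suffice. With negligible information, order $B=A$ samples suffice. Meeting both demands together takes order $AL^2/\ln^2L$ samples.

## 6. Generalization for a Learned Feature Extractor

### 6.1 Paying for the Choice of Encoder

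Hafez-Kolahi et al. showed that an unrestricted encoder can memorize the labels while producing a one-bit feature. Some charge for choosing the encoder is therefore necessary. The usual union bound supplies one.

**Corollary 11.** *Fix encoders $P_1,P_2,\dots$ with outputs $T_j$, and positive weights $\pi_j$ summing to at most one. Suppose $I(X;T_j\mid Y)\le h_j$, where $h_j>0$. With probability at least $1-\delta$, for every $j$ and every decoder $f$ of $T_j$,*
$$|R(f)-R_S(f)|<\frac{h_j}{\ln(1+Nh_j/2)}+\frac{1+\sqrt{2\ln(1/(\pi_j\delta))}}{2\sqrt N}.$$

*Proof.* Apply Theorem 6(a) to encoder $j$ with failure probability $\pi_j\delta$, and sum over $j$. $\square$

In particular, both $j$ and $f$ may be learned from $S$.

### 6.2 Comparison with Existing Theoretical Studies

For a fixed encoder and a finite input space, Kawaguchi et al. (2023, Theorem 1) bound the gap by
$$G_3\sqrt{\frac{I(X;T\mid Y)+G_2}N}+\frac{G_1}{\sqrt N},$$
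where the $G_i$ are $\tilde O(1)$ as $N\to\infty$. Their Theorem 2 adds a charge for learning the encoder. The use of $I(X;T\mid Y)$ here, and its pairing with such a charge, follow their work.

The problems in Theorem 9(a) have finite alphabets, the identity encoder, and a gap of order $h/\ln N$ for fixed $h$. Thus no bound of order $\mathrm{polylog}(N)/\sqrt N$ can have constants that depend only on $h$ and $\delta$. Bounds with that rate, including those of Shamir et al. (2010) and Vera et al. (2018), use other properties of the problem. Inequality (3) gives what the information constraint guarantees by itself.

## 7. Discussion

Entropy, mutual information and conditional mutual information lead to the same exponent $h/\epsilon$ and differ only in the prefactor. This matters because the three quantities can be far apart for the same encoder. In particular, $I(X;T\mid Y)$ does not count information about the label, so an accurate encoder can make it small. When it is $O(\ln N/\sqrt N)$, inequality (3) gives a gap of order $1/\sqrt N$ at fixed confidence, for all decoders at once.

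Some constants remain undetermined. For $\mathcal M_I$, the uniform upper and lower bounds use $\delta$ and $2\delta$, respectively. For $\mathcal M_C$, a further factor of at most $2+o(1)$ remains when $h$ or $\delta$ varies with $\epsilon$. The threshold $\epsilon_0$ has not been computed, and Corollary 11 is not claimed to be tight.

## Appendix A. Proof of Corollary 10

**(a)** Since $\ell(n)>h/\epsilon$, the number $n$ grows exponentially in $1/\epsilon$. Hence $z/\sqrt n=o(\epsilon^2)$, and $F(n)=\epsilon$ gives $\ell(n)=h/\epsilon+o(1)$ for every fixed confidence level. This yields $n_I\sim e^{h/\epsilon}/h$ and $n_C\sim2e^{h/\epsilon}/h$. It also yields $n_H\ln n_H\sim e^{h/\epsilon-2}$ with $\ln n_H\sim h/\epsilon$. Theorems 6 and 9 complete the proof.

**(b)** We have $c_C\ge c_I$, and $F_C(2x)\le F_I(x)$ gives $n_C\le2n_I$. By Theorems 6 and 9, it therefore suffices to show that $n_H$ and $n_I$ have the order stated in (7), for $z\in\{z_\delta,z_{2\delta}\}$. In both cases $B'=z^2/(4\epsilon^2)\asymp B$, and $n$ solves
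$$\frac L{\ell(n)}+\sqrt{\frac{B'}n}=1.\tag{8}$$

Suppose $L\le1$. For small $\epsilon$ we have $\mu(4B')\le\epsilon/2$. Indeed, $\mu$ increases with $h$, and at $h=\epsilon$ we have $\ell(4B')\to\infty$ uniformly in $\delta$. Hence $B'\le n\le4B'$. The right side of (7) also has order $B$, since $A\le e/\epsilon$.

Suppose $L>1$, and define $A'$ by $\ell(A')=L$.

- For $\mathcal M_I$, $A'=(e^L-1)/(\epsilon L)\asymp A$.
- For $\mathcal M_H$, $y=\ln A'$ solves $y+\ln y=L-2$. Thus $y\ge1/4$, $y\asymp L$ and $A'=e^{L-2}/y\asymp A$.

In both cases $\frac12\le x\ell'(x)\le5$ for $x\ge A'$. With $\nu=n/A'>1$, this gives $\ell(n)-L\asymp\ln\nu$. Equation (8) says that $n=B'\big(1+L/(\ell(n)-L)\big)^2$. Writing $Q=BL^2/A$, we obtain
$$\nu\asymp\frac BA+\frac Q{\ln^2\nu}.\tag{9}$$

It remains to show that $\nu\asymp1+B/A+Q/\ln^2(e+Q)$.

For the lower bound, $\nu>1$ and $\nu\gtrsim B/A$. Moreover, either $\nu\ge e+Q$, or $\ln\nu\le\ln(e+Q)$ and (9) applies. In both cases $\nu\gtrsim Q/\ln^2(e+Q)$.

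For the upper bound, either $\nu\le\sqrt{e+Q}\lesssim1+Q/\ln^2(e+Q)$, or $\ln\nu\ge\frac12\ln(e+Q)$ and (9) applies. Multiplying by $A'\asymp A$ gives (7). $\square$
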